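# When Can a Splitting Method Select the Nearest Zero of a Sum of Maximal Monotone Operators?

Claude

*Autonomous unpublished manuscript*

We study strongly monotone Lipschitz variational inequalities over the common solutions of a fixed-point problem, an equilibrium problem, and an inclusion $0\in Ax+Bx$, where $A$ and $B$ are only maximal monotone. If a common solution exists, a single-loop iteration converges strongly whenever $A+B$ is maximal or both operators are subdifferentials. In separable Hilbert spaces we then characterize the operators $A$ for which some deterministic method succeeds for every $B$. Methods may use unrestricted computation and arbitrarily accurate, but inexact, evaluations. In finite dimensions, or when the domain of $A$ has an interior point, the condition is that $A$ be strictly monotone on each supporting hyperplane of its domain. In infinite dimensions, an obstruction remains even for exact evaluations and linear operators.

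## 1. Introduction

Let $H$ be a real Hilbert space, and let $C\subset H$ be nonempty, closed, and convex. We treat three problems together. The first asks for a point of the fixed-point set $\mathrm{Fix}(S)$ of a nonexpansive mapping $S:C\to C$. The second asks for a point of $\mathrm{EP}(f)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. Here $f:C\times C\to\mathbb R$ satisfies the usual conditions [1]: for all $x,y,z\in C$,

(A1) $f(x,x)=0$,

(A2) $f(x,y)+f(y,x)\le0$,

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$,

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The third is the inclusion $0\in Ax+Bx$ for monotone operators $A$ and $B$. We write $J^B_\lambda=(I+\lambda B)^{-1}$, $J^B=J_1^B$, and

$$\Omega=(A+B)^{-1}0\cap\mathrm{Fix}(S)\cap\mathrm{EP}(f).\tag{1}$$

Let $\omega\in H$, and let $V:H\to H$ be $\overline\gamma$-strongly monotone and $L$-Lipschitz, with $\overline\gamma,L>0$. These assumptions on $C,S,f,V$ hold throughout the paper.

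Halpern's iteration [2] and the hybrid steepest descent method [3] converge strongly, and their limits can be prescribed in advance. Wu, Cheng, and Qu [4] obtained both properties for the set (1). They assumed that $\Omega\neq\emptyset$, that $A:C\to H$ is inverse strongly monotone, and that $B$ is maximal monotone with domain in $C$. Under conditions on the parameters and on $\overline\gamma,L$, they proved strong convergence of

$$x_{n+1}=\beta_n\omega+(I-\beta_nV)\big[\alpha_nx_n+(1-\alpha_n)J^B_{\lambda_n}(I-\lambda_nA)ST_{r_n}x_n\big],\tag{2}$$

where $T_r$ is the resolvent of $f$. The limit is the point determined by

$$z_0\in\overline\Omega,\qquad\langle Vz_0-\omega,z-z_0\rangle\ge0\quad\forall z\in\Omega.\tag{3}$$

The closure is superfluous in their setting. For $V=I$, the point $z_0$ is the common solution nearest to $\omega$. As in the work of Takahashi et al. [5], inverse strong monotonicity serves to make the zeros of $A+B$ the fixed points of a nonexpansive mapping. We ask how much of this assumption is needed to reach $z_0$ by any method.

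For arbitrary maximal monotone operators, strong convergence to *some* zero is known. Boţ et al. [6] regularized the Douglas–Rachford iteration, and Alotaibi et al. [7] computed projections onto the set of primal-dual solutions. Neither approach solves (3) in general. For example, let $A$ be the rotation of the plane by a right angle and let $B=-A$, so that the zero nearest to $\omega$ is $\omega$ itself. The Douglas–Rachford iteration anchored at $\omega$ returns $(I+A)^{-1}\omega$, and the primal-dual projection of $(\omega,0)$ returns $\omega/2$. The latter defect disappears for paramonotone operators [8].

Selection of a solution by splitting was studied for convex minimization by Yamada and Yamagishi [9]. Curves of solutions of perturbed inclusions that tend to a selected zero were studied by Moudafi [10] and by Combettes and Hirstoaga [11]. On the negative side, Ryu [12] proved an impossibility theorem for splitting methods of restricted form and memory.

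We prove three results. Theorem 7 gives a single-loop iteration that reaches $z_0$ whenever $\Omega\ne\emptyset$ and $A$, $B$, and $A+B$ are maximal monotone. No bound on the dual solutions is assumed.

The main result is Theorem 9. In a separable space, it gives a necessary and sufficient condition on the graph of $A$ for the existence of a deterministic method that reaches $z_0$ for every $B$, using evaluations of arbitrary positive tolerance. If the condition fails, then, for a suitable $\omega$, every such method that finds the nearest zero of all maximal sums $A+B$ diverges on a sum with exactly one zero. Since the conclusion is divergence, adopting a generalized notion of solution does not avoid it. The sufficiency part allows unrestricted computation. We make it explicit when $\dim H<\infty$ or $\operatorname{dom}A$ has an interior point.

Finally, Theorem 13 gives an obstruction for deterministic methods with exact evaluations. It uses linear operators on an infinite-dimensional separable space.

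Several ideas come from earlier work. Theorem 7 combines Spingarn's mapping [13], a curve of the kind used in [10, 11], and iterative regularization [14]. Alternating between two families of instances is a Baire-type argument familiar from the solvability complexity index [15]. Choosing the first hypothesis not yet refuted is Gold's identification by enumeration [16]. The resisting oracle in Theorem 13 follows Nemirovsky and Yudin [17].

## 2. Preliminaries

From now on $A$ and $B$ are maximal monotone. We denote weak convergence by $\rightharpoonup$. For a nonempty closed convex set $D$, the projection is $P_D$ and the normal cone operator is $N_D$. The space $H\times H$ has its usual Hilbert norm.

We use the following standard facts [18, 19].

- The resolvents $J^B$ of maximal monotone operators are exactly the firmly nonexpansive mappings on $H$ (Minty's theorem).
- The sum $A+B$ is maximal if the domain of one operator meets the interior of the domain of the other.
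- A maximal monotone operator with bounded domain is surjective.
- If the convex hull of $\operatorname{dom}A$ has an interior point, then $\operatorname{int}\operatorname{dom}A$ is convex and dense in $\operatorname{dom}A$, and $A$ is locally bounded on it.
- If $S$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Sx_n\to0$, then $Sx=x$ (demiclosedness).

**Lemma 1** (see [1, 20]). *For $r>0$ and $x\in H$, there is exactly one $T_rx\in C$ such that $f(T_rx,y)+r^{-1}\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $\mathrm{Fix}(T_r)=\mathrm{EP}(f)$.*

**Lemma 2** (see [21]). *Let $s_n\ge0$, $\delta_n\in(0,1)$, and $\sum\delta_n=\infty$. If $s_{n+1}\le(1-\delta_n)s_n+o(\delta_n)$, then $s_n\to0$.*

The set of primal-dual solutions is

$$K(B)=\{(x,w):w\in Ax,\ -w\in Bx\}.\tag{4}$$

Monotonicity of both operators gives

$$\langle x-x',w-w'\rangle=0\quad\forall(x,w),(x',w')\in K(B).\tag{5}$$

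**Lemma 3** (see [13]). *The mapping*

$$\mathbf T(x,w)=\Big(\frac{p+q}2,\ w+\frac{q-p}2\Big),\qquad p=J^A(x+w),\quad q=J^B(x-w),\tag{6}$$

*is firmly nonexpansive, and $\mathrm{Fix}(\mathbf T)=K(B)$.*

*Proof.* The sum and the difference of the components of $(2\mathbf T-I)(x,w)$ are $(2J^B-I)(x-w)$ and $(2J^A-I)(x+w)$. By the parallelogram law, $2\mathbf T-I$ is nonexpansive. A pair is fixed exactly when $p=q=x$. □

Consequently $K(B)$ and $\Omega$ are convex. The mapping $\Gamma x=x-(\overline\gamma/L^2)(Vx-\omega)$ is a contraction. Hence, if $\Omega\ne\emptyset$, problem (3) has a unique solution, namely the fixed point of $P_{\overline\Omega}\Gamma$.

When $H$ is separable, we fix a dense sequence $\{y_i\}$. We give the set $\mathcal M$ of maximal monotone operators the metric $\sum_i2^{-i}\min\{1,\|J^By_i-J^{B'}y_i\|\}$. Convergence in $\mathcal M$ is pointwise convergence of resolvents, and $\mathcal M$ is complete by Minty's theorem. If $b\in Ba$, $b'\in B'a'$, and $z=a+\lambda b$, then

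$$\|J^{B'}_\lambda z-J^B_\lambda z\|\le2\|a'-a\|+\lambda\|b'-b\|.\tag{7}$$

It follows that $B_n\to B$ if and only if each point of $\operatorname{gra}B$ is a norm limit of points of $\operatorname{gra}B_n$. It also follows that $B\mapsto J^B_\lambda z$ is continuous for all $\lambda>0$ and $z\in H$.

Part (i) of the next lemma is a variant of a standard closedness argument.

**Lemma 4.** *Let $B_n\to B$ in $\mathcal M$, and let $(x_n,w_n)\in K(B_n)$ with $\{x_n\}$ bounded.*

(i) *If $(x_n,w_n)\rightharpoonup(x,w)$, then $(x,w)\in K(B)$ and $\langle x_n,w_n\rangle\to\langle x,w\rangle$.*

(ii) *If $\|w_n\|\to\infty$ and $w_n/\|w_n\|\rightharpoonup\nu$, then $\langle a,\nu\rangle\le\langle b,\nu\rangle$ for all $a\in\operatorname{dom}A$ and $b\in\operatorname{dom}B$.*

*Proof.* Let $a^*\in Aa$ and $b^*\in Bb$. Choose $(b_n,b_n^*)\in\operatorname{gra}B_n$ converging to $(b,b^*)$. Then

$$\langle x_n-a,w_n-a^*\rangle\ge0,\qquad\langle x_n-b_n,-w_n-b_n^*\rangle\ge0.$$

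Adding these inequalities and dividing by $\|w_n\|$ proves (ii).

For (i), let $\pi$ be a cluster point of $\langle x_n,w_n\rangle-\langle x,w\rangle$. Take $a=J^A(x+w)$, $a^*=x+w-a$, $b=J^B(x-w)$, and $b^*=x-w-b$. In the limit, the two inequalities become $\|x-a\|^2\le\pi$ and $\|x-b\|^2\le-\pi$. Thus $\pi=0$ and $a=b=x$. □

**Lemma 5.** *Every nonempty finite monotone subset of $H\times H$ lies in the graph of a maximal monotone operator with domain $H$.*

*Proof.* Let $M$ be any maximal monotone extension of the set. Let $Y$ be a closed ball whose interior contains the second components of its points. The operator $M^{-1}+N_Y$ is maximal and has bounded domain, so it is surjective. Its inverse is the required extension. □

**Lemma 6.** *Every nonempty bounded subset $O$ of a Hilbert space has nonempty relatively weakly open subsets of arbitrarily small diameter.*

*Proof.* Let $\rho=\sup_{k\in O}\|k\|$ and $\varepsilon>0$. Choose $k_0\in O$ with $\|k_0\|^2>\rho^2-\varepsilon$. Every $k\in O$ with $\langle k,k_0\rangle>\rho^2-\varepsilon$ satisfies $\|k-k_0\|^2\le2\varepsilon$. □

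## 3. Strong Convergence Theorems

We begin with maximal sums. The iteration carries a dual variable, which is damped much more weakly than the primal one.

**Theorem 7.** *Let $A$, $B$, and $A+B$ be maximal monotone on a real Hilbert space $H$, and suppose that $\Omega\ne\emptyset$. Given $\lambda,r>0$ and $x_1,w_1\in H$, define*

$$\begin{aligned}
u_n&=T_rx_n,\qquad p_n=J^A_\lambda(Su_n+w_n),\qquad q_n=J^B_\lambda(Su_n-w_n),\\
x_{n+1}&=\beta_n\omega+(I-\beta_nV)\Big(\frac{p_n+q_n}2\Big),\\
w_{n+1}&=(1-\delta_n)\Big(w_n+\frac{q_n-p_n}2\Big),
\end{aligned}\tag{8}$$

*where $\beta_n,\delta_n\in(0,1)$ satisfy*

(C1) $\beta_n\to0$, $\delta_n/\beta_n\to0$, *and* $\sum\delta_n=\infty$,

(C2) $|\beta_{n+1}-\beta_n|+\sqrt{\beta_n/\delta_n}\,|\delta_{n+1}-\delta_n|=o(\delta_{n+1}^2)$.

*Then $\{x_n\}$ converges strongly to the solution $z_0$ of (3), and $z_0\in\Omega$.*

*Proof.* Replacing $A,B$ by $\lambda A,\lambda B$, we may assume that $\lambda=1$. Put

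$$U(x,w)=\mathbf T(ST_rx,w),\qquad\Phi_n(h,v)=\big(h-\beta_n(Vh-\omega),(1-\delta_n)v\big).$$

Then $U$ is nonexpansive and $(x_{n+1},w_{n+1})=\Phi_nU(x_n,w_n)$. The squared Lipschitz constant of $I-\beta_nV$ is at most $1-2\beta_n\overline\gamma+\beta_n^2L^2$. By (C1), this is at most $(1-\delta_n)^2$ for large $n$. For such $n$, the mapping $\Phi_nU$ is a $(1-\delta_n)$-contraction. Let $\bar k_n=(\bar x_n,\bar w_n)$ be its fixed point.

*Step 1. Estimate the fixed points.*

Set $\bar u_n=T_r\bar x_n$, $(h_n,v_n)=U\bar k_n$, and $g_n=Vh_n-\omega$. Then

$$\bar x_n=h_n-\beta_ng_n,\qquad\bar w_n=(1-\delta_n)v_n.\tag{9}$$

Let $z\in\Omega$ and $(z,w)\in K(B)$. Lemmas 1 and 3 give

$$\begin{aligned}\|h_n-z\|^2+\|v_n-w\|^2\le{}&\|\bar x_n-z\|^2+\|\bar w_n-w\|^2-\|\bar x_n-\bar u_n\|^2\\&-\|S\bar u_n-h_n\|^2-\|\bar w_n-v_n\|^2.\end{aligned}\tag{10}$$

Substitute (9) and use $2\langle v_n,v_n-w\rangle\ge\|v_n\|^2-\|w\|^2$. We obtain

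$$2\beta_n\langle g_n,h_n-z\rangle+\delta_n\|v_n\|^2+\|\bar x_n-\bar u_n\|^2+\|S\bar u_n-h_n\|^2\le\beta_n^2\|g_n\|^2+\delta_n\|w\|^2.\tag{11}$$

With $c=\|Vz-\omega\|$, we have $\langle g_n,h_n-z\rangle\ge\overline\gamma\|h_n-z\|^2-c\|h_n-z\|$ and $\|g_n\|\le L\|h_n-z\|+c$. Dividing (11) by $\beta_n$ therefore shows that $\{h_n\}$ and $\{g_n\}$ are bounded. Hence

$$\delta_n\|v_n\|^2+\|\bar x_n-\bar u_n\|^2+\|S\bar u_n-h_n\|^2=O(\beta_n)\tag{12}$$

and

$$\limsup_{n\to\infty}\langle g_n,h_n-z\rangle\le0.\tag{13}$$

Since $\{g_n\}$ is bounded, (13) extends to all $z\in\overline\Omega$.

*Step 2. Show that every weak cluster point $x$ of $\{h_n\}$ lies in $\Omega$.*

By (9) and (12), the sequences $h_n,\bar x_n,\bar u_n,S\bar u_n$ differ from one another by null sequences. Demiclosedness gives $x\in\mathrm{Fix}(S)\cap\mathrm{EP}(f)$.

The resolvent values used in $U\bar k_n$ are $\bar p_n=h_n-\delta_nv_n$ and $\bar q_n=h_n+\delta_nv_n$, and $\delta_nv_n\to0$ by (12). Moreover,

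$$a_n:=S\bar u_n-h_n+v_n\in A\bar p_n,\qquad b_n:=S\bar u_n-h_n-v_n\in B\bar q_n.$$

For every $y\in H$,

$$\langle\bar p_n-y,a_n\rangle+\langle\bar q_n-y,b_n\rangle=2\langle h_n-y,S\bar u_n-h_n\rangle-2\delta_n\|v_n\|^2\to0.\tag{14}$$

If $a\in Ay$ and $b\in By$, monotonicity and (14) give $\langle x-y,a+b\rangle\le0$. Since $A+B$ is maximal, $0\in(A+B)x$.

*Step 3. Show that $\bar x_n\to z_0$.*

We have

$$\overline\gamma\|h_n-z_0\|^2\le\langle g_n,h_n-z_0\rangle-\langle Vz_0-\omega,h_n-z_0\rangle.$$

The upper limit of the right side is nonpositive by (13), (3), and Step 2. Thus $h_n\to z_0$, $\bar x_n\to z_0$, and $z_0\in\Omega$.

*Step 4. Show that $x_n\to z_0$.*

The contraction property, (12), and (C2) give

$$\delta_{n+1}\|\bar k_{n+1}-\bar k_n\|\le|\beta_{n+1}-\beta_n|\,\|g_n\|+|\delta_{n+1}-\delta_n|\,\|v_n\|=o(\delta_{n+1}^2).$$

So $s_n=\|(x_{n+1},w_{n+1})-\bar k_n\|$ satisfies $s_{n+1}\le(1-\delta_{n+1})s_n+o(\delta_{n+1})$. Lemma 2 completes the proof. □

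*Remark 8.* One may take $\beta_n=(n+1)^{-1/3}$ and $\delta_n=(n+1)^{-1/2}$. Evaluation errors of size $o(\delta_n)$ do not affect Step 4. The theorem applies to all data admitted in [4]: by Kirszbraun's theorem, an inverse strongly monotone mapping on $C$ extends to one on $H$, and its sum with $B$ is then maximal.

We now drop the maximality of the sum and allow arbitrary methods. At its $n$th step, a *method* chooses one of the mappings $J^B_\lambda$, $T_r$, $S$ (with any $\lambda,r>0$), a point of its domain, and a tolerance $\varepsilon>0$. It receives an *admissible answer*, that is, a vector at distance less than $\varepsilon$ from the true value. It then outputs a point $x_n\in H$.

All choices and outputs are deterministic functions of the answers received so far. They may depend in any way on $A,C,V,\omega$, with no restriction on memory or computation. We say that a method converges on given data if its outputs converge for every sequence of admissible answers.

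To state the condition on $A$, put $G=\operatorname{gra}A$. Let $\tau$ be the topology on $G$ generated by the weak topology and the function $(x,w)\mapsto\langle x,w\rangle$. If $H$ is separable, $\tau$ is separable and metrizable on bounded sets.

A *null step* at $k\in G$ is a pair $(\xi,\eta)$ such that $k+(\xi,\eta)\in G$ and $\langle\xi,\eta\rangle=0$. By (5), any two primal-dual solutions differ by a null step. For $d\in H$, a set $F\subset G$ is *$d$-steep* if there are null steps $(\xi_j,\eta_j)$ at points of $F$ such that

$$\|\xi_j\|\le1\le\langle\xi_j,d\rangle,\qquad\|\eta_j\|\to\infty,\qquad\frac{\eta_j}{\|\eta_j\|}\rightharpoonup0.\tag{15}$$

Consider the following conditions.

(G1) $A$ is strictly monotone on each supporting hyperplane of its domain. That is, if $\nu\ne0$ and two distinct points $x,x'$ maximize $\langle\cdot,\nu\rangle$ on $\operatorname{dom}A$, then $\langle x-x',w-w'\rangle>0$ for all $w\in Ax$ and $w'\in Ax'$.

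(G2) For each $d\in H$, the graph $G$ is a countable union of bounded $\tau$-closed sets that are not $d$-steep.

**Theorem 9.** *Let $A$ be maximal monotone on a separable real Hilbert space. For methods in the sense just defined, the following are equivalent.*

(a) *For all $C,V,\omega$, there is a method that converges strongly to the solution of (3) for all $B\in\mathcal M$, $S$, and $f$ with $\Omega\ne\emptyset$.*

(b) *For every $\omega$, there is a method, evaluating only resolvents of $B\in\mathcal M$, with two properties. If $A+B$ is maximal and has a zero, it converges weakly to the zero nearest to $\omega$. If $A+B$ has exactly one zero, it converges weakly to some point.*

(c) *$A$ satisfies (G1) and (G2).*

*Proof.* Taking $C=H$, $f=0$, and $S=V=I$ shows that (a) implies (b). Steps 1–3 prove that (c) implies (a). Steps 4–7 prove that (b) implies (c).

*Step 1. Describe the pairs that the answers have not excluded.*

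Assume (c) and $\Omega\neq\emptyset$, and put $Q=ST_1$. If $x=Qx$ and $z\in\Omega$, then $\|x-z\|^2\le\|x-z\|^2-\|x-T_1x\|^2$. Thus $\mathrm{Fix}(Q)=\mathrm{Fix}(S)\cap\mathrm{EP}(f)$. So $\Omega$ is the set of first components of the convex set

$$K=\{(x,w)\in K(B):Qx=x\}.$$

In round $n$, the method evaluates $J^B$ and $Q$ at $y_1,\dots,y_n$ with error less than $1/n$. To evaluate $Q$, it projects an approximate value of $T_1$ onto $C$ and then evaluates $S$.

Let $K_n$ consist of all $(x,w)$ such that $(x,w)\in K(B')$ and $Q'x=x$ for some $B'\in\mathcal M$ and some nonexpansive $Q':H\to H$ consistent with the first $n$ rounds. The set $K_n$ is determined by the answers, and $K\subset K_{n+1}\subset K_n\subset G$.

Suppose that $(B_n,Q_n)$ is consistent with the first $n$ rounds for each $n$. Then $B_n\to B$ and $Q_n\to Q$ pointwise. If $x_n=Q_nx_n\rightharpoonup x$, then $\|x_n-Qx\|\le\|x_n-x\|+o(1)$, which forces $Qx=x$. Together with Lemma 4(i), this proves the following.

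$(*)$ Every bounded sequence $k_n\in K_n$ has a subsequence that $\tau$-converges to a point of $K$.

*Step 2. Approximate $\operatorname{dist}(y,\Omega)^2$ within $\varepsilon$, for fixed $y\in H$ and $\varepsilon\in(0,1)$.*

For $c\in\{y_1,y_2,\dots\}$, put $R_c=2\|y-c\|+1$ and $d_c=4R_c(y-c)/\varepsilon$. The closed balls $Y_c$ with center $c$ and radius $\varepsilon/(4R_c)$ cover $H$.

Suppose that $x\in Y_c$ and $\|y-x'\|^2\le\|y-x\|^2-\varepsilon$. Then $\|x'-x\|\le2\|y-x\|\le R_c$ and $\langle x'-x,y-x\rangle\ge\varepsilon/2$. Therefore

$$\xi=(x'-x)/R_c\quad\text{satisfies}\quad\|\xi\|\le1\le\langle\xi,d_c\rangle.\tag{16}$$

For each $c$, intersect the sets supplied by (G2) for $d_c$ with $Y_c\times H$. Enumerate all the resulting sets as $F_1,F_2,\dots$, and denote the corresponding data by $R_i,d_i$. These sets cover $G$. Each $F_i$ is bounded, $\tau$-closed, and not $d_i$-steep.

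Let $i_n$ be the least index with $F_{i_n}\cap K_n\ne\emptyset$. Let $\Lambda_n\in[0,\infty]$ be the supremum of $\|\eta\|$ over all null steps $(\xi,\eta)$ at points $k\in F_{i_n}$ such that

$$k+(\xi,\eta)\in K_n,\qquad\|\xi\|\le1\le\langle\xi,d_{i_n}\rangle.$$

An empty supremum is zero. Define

$$M_n=\sup_{(x,w)\in F_{i_n}}\|w\|+\begin{cases}R_{i_n}\lceil\Lambda_n\rceil,&\Lambda_n<\infty,\\0,&\Lambda_n=\infty,\end{cases}$$

$$\Delta_n=\inf\{\|y-x\|^2:(x,w)\in K_n,\ \|w\|\le M_n\}.$$

These numbers are determined by the answers.

The indices $i_n$ are nondecreasing, and they are bounded because some $F_i$ meets $K$. So they are eventually equal to one index $i$. By $(*)$, there is a point $k=(x,w)\in F_i\cap K$. Once $i_n$ is constant, $\Lambda_n$ is nonincreasing, so $M_n$ is eventually equal to a number $M\ge\|w\|$. By $(*)$ and weak lower semicontinuity of the norm,

$$\Delta_n\to\Delta:=\inf\{\|y-x'\|^2:(x',w')\in K,\ \|w'\|\le M\}.$$

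We claim that

$$\operatorname{dist}(y,\Omega)^2\le\Delta\le\operatorname{dist}(y,\Omega)^2+\varepsilon.\tag{17}$$

The first inequality is clear. For the second, suppose first that $\Lambda_n$ is eventually finite, and let $k'=(x',w')\in K$. If $\|y-x'\|^2>\|y-x\|^2-\varepsilon$, then $\Delta\le\|y-x'\|^2+\varepsilon$. Otherwise, convexity of $K$, (5), and (16) show that $(k'-k)/R_i$ is one of the null steps defining $\Lambda_n$. Then $\|w'\|\le M$, and $\Delta\le\|y-x'\|^2$. This proves (17) in the first case.

Suppose next that $\Lambda_n=\infty$ for all large $n$. Choose null steps from the definition of $\Lambda_n$ with $\|\eta_n\|\ge n$. Along a subsequence, $\eta_n/\|\eta_n\|\rightharpoonup\nu$. Since $F_i$ is not $d_i$-steep, $\nu\ne0$. Apply Lemma 4(ii) to the endpoints of these steps, which lie in $K_n$. It shows that every point of $\operatorname{dom}A\cap\operatorname{dom}B$ maximizes $\langle\cdot,\nu\rangle$ on $\operatorname{dom}A$. By (G1) and (5), $\Omega=\{x\}$, and (17) holds again.

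*Step 3. Construct outputs that converge to $z_0$.*

Let $\Delta_n^{(l)}$ be the numbers of Step 2 for $\varepsilon=2^{-l}$. Choose a common point $\theta_n(y)$ of the intervals

$$[\Delta_n^{(l)}-2^{1-l},\ \Delta_n^{(l)}+2^{1-l}],\qquad l=1,\dots,m,$$

with $m\le n$ as large as possible. For each fixed $m$, these intervals all contain $\operatorname{dist}(y,\Omega)^2$ when $n$ is large. Hence $\theta_n(y)\to\operatorname{dist}(y,\Omega)^2$.

Among all nonempty closed convex sets, choose $\Omega_n$ so that

$$\sum_i2^{-i}\min\{1,|\operatorname{dist}(y_i,\Omega_n)^2-\theta_n(y_i)|\}$$

is within $1/n$ of its infimum. Comparison with $\overline\Omega$ shows that this sum tends to zero. Distance functions are 1-Lipschitz, so $\operatorname{dist}(y,\Omega_n)\to\operatorname{dist}(y,\Omega)$ for every $y\in H$.

For $p=P_{\overline\Omega}y$, it follows that $P_{\Omega_n}p\to p$ and

$$\|P_{\Omega_n}y-P_{\Omega_n}p\|^2\le\|y-P_{\Omega_n}p\|^2-\|y-P_{\Omega_n}y\|^2\to0.$$

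Thus $P_{\Omega_n}\to P_{\overline\Omega}$ pointwise. After round $n$, the method outputs the fixed point $z_n$ of $P_{\Omega_n}\Gamma$ and repeats it until the next round ends. If $\kappa<1$ is a Lipschitz constant of $\Gamma$, then

$$(1-\kappa)\|z_n-z_0\|\le\|P_{\Omega_n}\Gamma z_0-P_{\overline\Omega}\Gamma z_0\|\to0.$$

This proves (a).

*Step 4. Give a criterion for the failure of (b).*

Suppose that there are $\omega,e\in H$ and nonempty families $\mathcal B_0,\mathcal B_1\subset\mathcal M$, with the same closure $\mathcal X$, such that:

(i) for $B\in\mathcal B_0\cup\mathcal B_1$, the sum $A+B$ is maximal and $K(B)$ meets a fixed bounded set;

(ii) for $B\in\mathcal B_0$, the sum has exactly one zero;

(iii) the zero $z(B)$ nearest to $\omega$ satisfies $\sup_{\mathcal B_0}\langle z(B),e\rangle<\inf_{\mathcal B_1}\langle z(B),e\rangle$.

We show that (b) fails. By Lemma 4(i), $A+B$ has a zero for every $B\in\mathcal X$. For $i,m\in\mathbb N$, consider those $B\in\mathcal X$ for which $K(B)$ contains pairs $(x,w)$ and $(x',w')$, of norm at most $m$, with $\langle x-x',y_i\rangle\ge1$. This set is closed by Lemma 4(i) and nowhere dense in $\mathcal X$ by (ii). Enumerate these sets as $\mathcal F_1,\mathcal F_2,\dots$. Outside their union, the zero is unique.

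Take a method with the first property in (b). Choose $c_0<c_1$ strictly between the two sides of (iii). We construct nonempty open subsets $\mathcal U_j$ of $\mathcal X$, together with increasing finite lists of answers that are admissible for all $B\in\mathcal U_j$. Start with $\mathcal U_1=\mathcal X$ and the empty list.

Given $\mathcal U_j$, choose in it an operator $B$ from $\mathcal B_0$ if $j$ is even and from $\mathcal B_1$ if $j$ is odd. Continue the run with exact answers for $B$. The outputs converge weakly to $z(B)$. Hence some later output satisfies $\langle x_n,e\rangle<c_0$ if $j$ is even, or $\langle x_n,e\rangle>c_1$ if $j$ is odd. Stop at that output.

The finitely many answers given so far remain admissible on a neighborhood of $B$. Inside that neighborhood, choose a nonempty open set $\mathcal U_{j+1}$ of diameter at most $1/j$ whose closure lies in $\mathcal U_j\setminus\mathcal F_j$.

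By completeness, some $B_\infty$ belongs to every $\mathcal U_j$. The sum $A+B_\infty$ has exactly one zero, and all the answers are admissible for $B_\infty$. The outputs have no weak limit, so (b) fails.

*Step 5. Show that (b) implies (G1).*

Suppose that (G1) fails at $(x,w)$ and $(x',w')$. Replacing $A$ by $A(x+\cdot)-w$ and each $B$ by $B(x+\cdot)+w$, we may assume that $(x,w)=(0,0)$. Then there are $(\xi,\eta)\in G$ with $\xi\ne0$ and a unit vector $\nu$ such that

$$\langle\xi,\eta\rangle=\langle\xi,\nu\rangle=0,\qquad\langle a,\nu\rangle\le0\quad\forall a\in\operatorname{dom}A.$$

For $(a,a^*)\in G$, the function $s\mapsto\langle s\xi-a,s\eta-a^*\rangle$ is affine and is nonnegative at $0$ and $1$. Maximality therefore gives

$$s\eta+t\nu\in A(s\xi)\qquad(0\le s\le1,\ t\ge0).\tag{18}$$

Put $\ell=\|\xi\|$, $e=\xi/\ell$, and $\omega=\xi$. For finitely many numbers $g_i>0$ and $t_i\ge0$, define a convex function on $\mathbb R^2$ by

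$$\psi(s,v)=\max\{0,\ g_1s+t_1v,\ \dots,\ g_ms+t_mv\}\quad\text{if }0\le s\le\ell,$$

and $\psi(s,v)=+\infty$ otherwise. Define $B_\psi$ by partially inverting $\partial\psi$:

$$\operatorname{gra}B_\psi=\{(se+t\nu,\ ge+v\nu+h):(g,t)\in\partial\psi(s,v),\ h\in\{e,\nu\}^\perp\}.\tag{19}$$

This operator is monotone. Its resolvent sends $z_1e+z_2\nu+h$ to $se+(z_2-v)\nu$, where $(s,v)=J^{\partial\psi}(z_1,z_2)$. Thus $B_\psi$ is maximal. Since $(0,0)$ minimizes $\psi$, we have $(0,0)\in K(B_\psi)$.

Let $\gamma=\max(\{0\}\cup\{g_i:t_i=0\})$. For all sufficiently negative $v$, we have $\psi(s,v)=\gamma s$ for $0\le s\le\ell$. For such $v$ and $s$,

$$B_\psi(se)\supset(\gamma+N_{[0,\ell]}(s))e+v\nu+\{e,\nu\}^\perp.$$

Adding (18), we see that $A+B_\psi$ extends the maximal monotone operator $\gamma e+N_{[0,\xi]}$. So the two operators are equal. The zero set is $\{0\}$ if $\gamma>0$ and is the segment $[0,\xi]$ if $\gamma=0$.

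Let $\mathcal B_0$ consist of the operators $B_\psi$ with $\gamma>0$, and let $\mathcal B_1$ consist of those with $\gamma=0$. Adjoining the term $\varepsilon s$ to the maximum produces a member of $\mathcal B_0$. Replacing every $t_i$ by $t_i+\varepsilon$ produces a member of $\mathcal B_1$. As $\varepsilon\downarrow0$, both modifications converge to $\psi$ locally uniformly on their common closed domain. Their proximal mappings therefore converge pointwise, and so do the resolvents of (19). Thus the two families have the same closure, and Step 4 applies.

*Step 6. If (G2) fails, find a set whose nonempty open subsets are all steep.*

Let (G2) fail for $d$. Call a set *small* if it can be covered by countably many bounded $\tau$-closed sets that are not $d$-steep. The intersection $G'$ of $G$ with some closed ball is not small. Let $W$ be the union of the small relatively $\tau$-open subsets of $G'$. By the Lindelöf property, $W$ is small. So $\Sigma=G'\setminus W$ is nonempty and $\tau$-closed.

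Every nonempty relatively $\tau$-open subset of $\Sigma$ is $d$-steep. Indeed, suppose that $O$ is open in $G'$ and that $O\cap\Sigma$ is nonempty and not $d$-steep. Choose an open set $O'$ that meets $\Sigma$ and whose $\tau$-closure $\overline{O'}$ lies in $O$. Then $O'\subset W\cup(\overline{O'}\cap\Sigma)$ is small. Thus $O'\subset W$, a contradiction.

By (15), $\|d\|\ge1$. Put $3\varepsilon_0=\|d\|-\sqrt{\|d\|^2-1}$. Using Lemma 6, replace $\Sigma$ by a nonempty relatively open subset of diameter at most $\varepsilon_0$. Its nonempty open subsets are still $d$-steep.

*Step 7. Show that (b) implies (G2).*

With $\Sigma$ as in Step 6, fix $(x_0,w_0)\in\Sigma$, and put $\omega=x_0+d$ and $e=d/\|d\|$. Let

$$\mathcal B=\{B\in\mathcal M:\operatorname{dom}B=H,\ K(B)\cap\Sigma\ne\emptyset\}.$$

This family contains the constant operator $-w_0$, and all its sums with $A$ are maximal. Let $\mathcal B_0$ consist of its members for which $A+B$ has exactly one zero. Let $\mathcal B_1$ consist of its members for which $A+B$ has a zero $x+\xi$, where $(x,w)\in\Sigma$ and $\|\xi\|\le1\le\langle\xi,d\rangle$.

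On $\mathcal B_0$ we have $\langle z(B)-x_0,e\rangle\le\varepsilon_0$. On $\mathcal B_1$,

$$\|\omega-z(B)\|\le\|d-\xi\|+\varepsilon_0\le\sqrt{\|d\|^2-1}+\varepsilon_0,$$

so $\langle z(B)-x_0,e\rangle\ge2\varepsilon_0$. By Step 4, it remains to show that both families are dense in $\mathcal B$.

Let $B\in\mathcal B$ and $(x,w)\in K(B)\cap\Sigma$. The operators $B+\varepsilon(I-x)$ belong to $\mathcal B_0$ and tend to $B$ as $\varepsilon\downarrow0$.

For $\mathcal B_1$, take a finite set $D\subset\operatorname{gra}B$ containing $(x,-w)$. For small $\varepsilon>0$, apply to $D$ the map

$$(a,b)\mapsto(a+\varepsilon(b+w),\ b+\varepsilon(a-x)).$$

It fixes $(x,-w)$ and makes the monotonicity inequality strict for any two distinct points. Then move $(x,-w)$ to $(x+h,-w+h)$, with $h\ne0$ sufficiently small. We obtain a finite monotone set $D'$, as close to $D$ as we wish, with $\langle a-x,b+w\rangle>0$ for all $(a,b)\in D'$. Consequently, for some $\rho>0$, the relatively $\tau$-open set

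$$O=\{(x',w')\in\Sigma:\langle a-x',b+w'\rangle>\rho\ \ \forall(a,b)\in D'\}$$

is nonempty.

Take any $\sigma>0$ so small that $\sigma\|b+w'\|\le\rho$ for all $(a,b)\in D'$ and $(x',w')\in\Sigma$. By Lemma 6, $O$ contains a nonempty relatively open set of diameter at most $\sigma/2$. In that set choose points $(x_j,w_j)$ with null steps $(\xi_j,\eta_j)$ satisfying (15), and put $\nu_j=\eta_j/\|\eta_j\|$. For every $(a,b)\in D'$,

$$\langle a+\sigma\nu_j-x_j,\ b+w_j\rangle\ge0,$$

$$\langle a+\sigma\nu_j-x_j-\xi_j,\ b+w_j+\eta_j\rangle=\|\eta_j\|\big(\sigma+\langle a-x_j,\nu_j\rangle\big)+O(1).$$

The last expression tends to $+\infty$, because $\nu_j\rightharpoonup0$ and $\|x_j-x_1\|\le\sigma/2$. Hence, for large $j$, the finite set

$$\{(a+\sigma\nu_j,b):(a,b)\in D'\}\cup\{(x_j,-w_j),\ (x_j+\xi_j,-w_j-\eta_j)\}$$

is monotone. Lemma 5 extends it to an operator in $\mathcal B_1$. The graph of this operator approximates every point of $D$ as closely as we wish. By (7), $B$ lies in the closure of $\mathcal B_1$. □

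In the most common situations, (G2) holds automatically.

**Corollary 10.** *Let $A$ be maximal monotone on a separable real Hilbert space $H$. If $\dim H<\infty$ or $\operatorname{int}\operatorname{dom}A\ne\emptyset$, then statements (a) and (b) of Theorem 9 are equivalent to (G1).*

*Proof.* In finite dimensions, unit vectors cannot converge weakly to zero, so no set is steep.

In the other case, $A$ is bounded on a closed ball in its domain, with center $x_0$ and radius $2\rho>0$. The bounded $\tau$-closed sets

$$\{(x,w)\in G:\|x-y_i\|\le\rho,\ \|w\|\le m\},\qquad i,m\in\mathbb N,$$

cover $G$. Suppose that null steps at points $(x_j,w_j)$ of one of them satisfy (15), and put $\nu_j=\eta_j/\|\eta_j\|$. Apply monotonicity to the endpoint of the $j$th step and a point of $G$ with first component $x_0+2\rho\nu_j$. Dividing by $\|\eta_j\|$ gives $\liminf\langle x_j-x_0,\nu_j\rangle\ge2\rho$. Hence $\liminf\langle y_i-x_0,\nu_j\rangle\ge\rho$, which contradicts $\nu_j\rightharpoonup0$. □

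*Remark 11.* Under the hypotheses of Corollary 10 and (G1), the method can be made explicit. Run Halpern's iteration for $U$, with weights $1/(n+1)$ and errors $o(1/n)$. By [22] and Lemma 2, it converges strongly to a fixed point of $U$. The calculation in (10) shows that the first component of this point lies in $\Omega$.

In parallel, evaluate $J^B$ at $y_1,y_2,\dots$ with increasing accuracy. Switch to (8) as soon as one value is certified to lie in $\operatorname{int}\operatorname{dom}A$. If the switch occurs, $A+B$ is maximal and Theorem 7 applies.

If it never occurs, the convex set $\Omega$ misses $\operatorname{int}\operatorname{dom}A$. When that interior is nonempty, separation places $\Omega$ in a supporting hyperplane. When it is empty, $H$ is finite-dimensional and all of $\operatorname{dom}A$ lies in a hyperplane. In both cases $\Omega$ is a singleton by (G1) and (5), so Halpern's iteration has the correct limit.

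The next result shows that (G2) cannot be omitted in general.

**Corollary 12.** *Let $A$ be a densely defined linear maximal monotone operator on a separable real Hilbert space. The statements of Theorem 9 hold if and only if $A$ restricts to a bounded operator on $E=\{x\in\operatorname{dom}A:\langle Ax,x\rangle=0\}$.*

*Proof.* Condition (G1) is vacuous. Apply the Cauchy–Schwarz inequality to the symmetric part of the form $\langle Ax,y\rangle$. It shows that $E$ is a subspace and that $\langle Ax,y\rangle=-\langle x,Ay\rangle$ for $x\in E$ and $y\in\operatorname{dom}A$. The null steps are the pairs $(\xi,A\xi)$ with $\xi\in E$. So no set is steep if $A|_E$ is bounded.

Otherwise, choose $\xi\in E$ of norm $1/2$ and $\xi_j\in E$ with $\xi_j\to\xi$ and $\|A\xi_j\|\to\infty$. The identity above and the density of the domain give $A\xi_j/\|A\xi_j\|\rightharpoonup0$. Thus $\{(0,0)\}$ is $8\xi$-steep, and (G2) fails. □

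The necessity proof in Theorem 9 uses positive tolerances, and we do not claim the same characterization for exact answers. Exact answers do not remove the obstruction, however.

**Theorem 13.** *Let $H$ be separable and infinite-dimensional, let $\Pi$ be a two-dimensional subspace, and let $\omega\in\Pi$ be a unit vector. Consider a deterministic method that receives exact values of $J^B_\lambda$. Suppose that, for every bounded skew-adjoint linear operator $B$, it converges weakly to the zero of $N_\Pi+B$ nearest to $\omega$. Then there is a densely defined skew-adjoint linear operator $B$ for which its outputs have no weak limit.*

Such an operator is maximal monotone. The zeros of $N_\Pi+B$ form a subspace of $\Pi$, so a nearest zero exists.

*Proof.* Let $\omega,\omega'$ be an orthonormal basis of $\Pi$. For bounded skew-adjoint $B$, put $\gamma(B)=\langle B\omega',\omega\rangle$. The zeros of $N_\Pi+B$ form the kernel of $P_\Pi B|_\Pi$. So the nearest zero is $\omega$ if $\gamma(B)=0$, and is $0$ otherwise. Write $W_{g,h}x=\langle h,x\rangle g-\langle g,x\rangle h$.

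We maintain a skew-adjoint operator $B$ of finite rank and a finite-dimensional subspace $E$ that contains all answers and satisfies $E\cap\Pi=\{0\}$. Initially $B=0$ and $E=\{0\}$. We only enlarge $E$ and never change $B$ on the current $E$, so earlier answers remain exact.

*Step 1. Answer a query without changing $\gamma(B)$.*

Given $z\in H$ and a real number $\lambda\ne0$, put $a=(I+\lambda B)^{-1}z$. If $a\in E$, answer $a$.

Otherwise, let $g=P_{E^\perp}a$. Choose a unit vector $e$ orthogonal to $E$, $\Pi$, $z$, and the range of $B$. It is then also orthogonal to $a$ and $g$. For any $\varepsilon>0$, the operator $B'=B+\varepsilon W_{e,g}$ agrees with $B$ on $E$, and $\gamma(B')=\gamma(B)$. The vector $a'=(I+\lambda B')^{-1}z$ satisfies

$$\langle a',e\rangle+\lambda\varepsilon\langle a',g\rangle=0.$$

If $\langle a',e\rangle=0$, then $\langle a',g\rangle=0$ and $B'a'=Ba'$. This gives $a'=a$, which contradicts $\langle a,g\rangle>0$. Hence $a'\notin E+\Pi$. We answer $a'$, replace $B$ by $B'$, and adjoin $a'$ to $E$.

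After the method's $n$th query, we also process the pairs $(z,\lambda)=(y_n,1)$ and $(y_n,-1)$ in this way. We then adjoin to $E$ a vector outside $E+\Pi$ that is within $1/n$ of $y_n$. Each change of $B$ at this stage is chosen to have norm at most $2^{-n}$.

*Step 2. Change $\gamma(B)$ without changing earlier answers.*

Since $E\cap\Pi=\{0\}$, we have $P_\Pi(E^\perp)=\Pi$. Choose $g,h\in E^\perp$ with $P_\Pi g=\omega$ and $P_\Pi h=\omega'$. Then $W_{g,h}$ vanishes on $E$, and $\gamma(W_{g,h})=1$. Adding a multiple of it to $B$ gives $\gamma(B)$ any prescribed value.

*Step 3. Force oscillation.*

If Step 1 were continued forever, the operators would converge in norm. The limit would be bounded and skew-adjoint, would have the current value of $\gamma$, and would be consistent with every answer. So, while $\gamma=0$, some later output satisfies $\langle x_n,\omega\rangle>2/3$. At that moment use Step 2 to set $\gamma=1$. For the same reason, some later output satisfies $\langle x_n,\omega\rangle<1/3$. Set $\gamma=0$ again, and repeat indefinitely.

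This defines a skew-symmetric operator $B^0$ on the union of the spaces $E$. Its domain and the ranges of $I\pm B^0$ are dense, so its closure is skew-adjoint. All answers are exact for this closure, and $\langle x_n,\omega\rangle$ does not converge. □

## 4. Applications

We first consider variational inequalities with a multivalued operator. Let $D\subset H$ be nonempty, closed, and convex, and let $B$ be maximal monotone. The set $VI(D,B)$ consists of the points $z\in D$ for which some $b\in Bz$ satisfies

$$\langle b,y-z\rangle\ge0\quad\forall y\in D.\tag{20}$$

Thus $VI(D,B)=(N_D+B)^{-1}0$, and the resolvents of $N_D$ equal $P_D$. Theorem 7 finds the nearest solution whenever $N_D+B$ is maximal. The next theorem identifies the sets $D$ for which no such qualification is needed.

**Theorem 14.** *Let $D$ be a nonempty closed convex subset of a separable real Hilbert space. The following are equivalent.*

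(i) *For every $\omega$, there is a deterministic method with positive tolerances, in the sense of Section 3, that converges strongly to $P_{\overline{VI(D,B)}}\,\omega$ for all maximal monotone $B$ with $VI(D,B)\ne\emptyset$.*

(ii) *No supporting hyperplane of $D$ contains two distinct points of $D$.*

*Proof.* Take $A=N_D$. If (ii) fails, then (G1) fails with $w=w'=0$. So Theorem 9(b) fails, and hence (i) fails.

If (ii) holds, (G1) is vacuous. Let $(\xi,\eta)$ be a null step at $(x,w)$ with $\xi\ne0$. Then

$$\langle w,\xi\rangle\le0\le\langle w+\eta,\xi\rangle=\langle w,\xi\rangle.$$

If $w$ or $w+\eta$ were nonzero, it would define a supporting hyperplane containing both $x$ and $x+\xi$. Therefore $\eta=0$. So no set is steep, (G2) holds, and Theorem 9(a) gives (i). □

Thus (i) holds for balls. In $\mathbb R^n$ with $n\ge2$, it fails for half-spaces, cubes, and the nonnegative orthant.

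We turn to the optimization problem

$$\min_{x\in H}\ g_1(x)+g_2(x),\tag{21}$$

where $g_1,g_2:H\to(-\infty,+\infty]$ are proper, convex, and lower semicontinuous. Here the iteration (8) works even when the sum of the subdifferentials is not maximal.

**Theorem 15.** *Let $H$ be a real Hilbert space, let $A=\partial g_1$ and $B=\partial g_2$, and suppose that $\Omega\ne\emptyset$. Then $(A+B)^{-1}0$ is the solution set of (21). Under (C1) and (C2), the sequence $\{x_n\}$ generated by (8) converges strongly to the solution $z_0\in\Omega$ of (3).*

*Proof.* Every zero of $A+B$ solves (21). Conversely, take $(z,w)\in K(B)$. The functions $g_1-\langle w,\cdot\rangle$ and $g_2+\langle w,\cdot\rangle$ are both minimized at $z$. Any minimizer $x$ of their sum must therefore minimize each of them, so $(x,w)\in K(B)$.

The proof of Theorem 7 used maximality of the sum only at the end of Step 2. In its place, the subgradient inequalities and (14) give

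$$g_1(\bar p_n)+g_2(\bar q_n)\le g_1(z)+g_2(z)+o(1).$$

By weak lower semicontinuity, every weak cluster point of $\{h_n\}$ solves (21), and hence is a zero of $A+B$. The rest of that proof applies unchanged. □
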